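# The best fixed basis for forecasting functional data using covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional Data Analysis (FDA) usually begins by replacing each curve with a few coefficients in a basis chosen in advance. The FunCast model does so to forecast a curve from its past and the past of covariates, and its theory assumes that the basis is exact. We ask which fixed basis is best for this task, and how much it loses. We consider Gaussian curves made of an analytic component and of Matérn fluctuations of unknown smoothness. We construct a basis of $q$ power functions, the same for all these models. When the past is fully observed, its forecasting loss is at most $\exp\{-(\pi^2/2-o(1))q/\log q\}$, and no fixed basis improves the constant $\pi^2/2$. With $n$ curves and $p$ covariates, the best relative excess risk that a fixed basis can guarantee is then asymptotically $(2/\pi^2)(p+1)\log n\log\log n/n$. No method beats the order $\log n/n$ in the worst case, while equispaced splines cannot beat $n^{-1/2}$. Noisy discrete measurements add a term whose exponent is optimal up to an arbitrarily small loss.

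**Keywords:** Functional Data Analysis, Forecasting, Basis Function Expansion, Müntz Polynomials, Matérn Process.

## 1 Introduction

Functional data analysis treats observations as curves, and basis expansion is its standard way of reaching finite dimension (Ramsay and Silverman 2005). In this work, we study basis expansion when the goal is to forecast. We observe $n$ independent realizations of a curve $Y$ and of covariates $X_1,\dots,X_p$. Given a new realization on the past segment $[0,T]$, we must predict $Y$ on the future segment $(T,T+H]$. The FunCast model of Sezgin et al. solves this problem by least squares, after expanding its functional parameters in a basis chosen by the user. Its convergence rate is established under the assumption that the true parameters lie in the span of this basis. We remove that assumption and ask: *among all bases fixed before seeing the data, which one forecasts best?*

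Earlier work on the continuation of curves does not answer this question. Goldberg et al. (2014) and Ofner and Hörmann (2023) use finite-dimensional structure, and Kraus (2015) works with a Hilbert–Schmidt regression operator. Kneip and Liebl (2020) showed that the optimal operator is generally not of this type, and estimated it with principal components. Minimax theory for functional regression gives rates polynomially slower than $1/n$ over smoothness classes of slopes (see Yan and Yao 2026 for discrete noisy data). Classical prediction from a bounded segment assumes a known spectrum (Dym and McKean 1970).

Our starting point is that the optimal parameter is analytic inside $(0,T)$ and has power singularities at both ends, with exponents set by the unknown smoothness of the curves. The closest results therefore come from approximation theory. Zhao and Serkh (2023) obtain geometric convergence with non-integer powers when the exponents lie in a known compact subset of $(0,\infty)$. Rates $\exp(-cq/\log q)$ are known for reciprocal-log approximation (Nakatsukasa and Trefethen 2021) and for double-exponential sinc approximation, which Sugihara (2003) proved nearly optimal in weighted Hardy spaces. Our constant agrees with the limiting constant of the sinc method. Geometric nodes go back to Newman (1964), and the factor $\pi^2$ is that of Zolotarev's problem (Beckermann and Townsend 2017).

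Forecasting requires more on both sides. The upper bound must handle singularities that are not integrable, an arbitrarily small domain of analyticity, and noise. The lower bound must hold for the much thinner set of parameters that arise as optimal forecasts. To our knowledge, the resulting sharp forecasting rates are new.

Section 2 introduces the model and the basis. Section 3 describes the optimal forecast. Section 4 establishes the convergence rate, and Section 5 its optimality. Section 6 examines competitors, and Section 7 concludes.

## 2 Hypotheses of the functional model

### 2.1 Model definition

Let $X_0=Y$ and $\mathbf X=(X_0,\dots,X_p)^\top$. "Analytic on a compact set" means real analytic on a neighborhood of that set. A Matérn process with smoothness $\alpha>1/2$ and scale $\kappa>0$ is a centered stationary Gaussian process whose covariance $M$ has Fourier transform $(\kappa^2+\omega^2)^{-\alpha}$.

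**Assumption 1** On $[0,T+H]$,
$$\mathbf X(t)=\mathbf U(t)+\mathbf A(t)\mathbf Z(t).$$
The process $\mathbf U$ is centered Gaussian with analytic covariance. The deterministic matrix $\mathbf A(t)$ is analytic and invertible. The components $Z_0,\dots,Z_p$ of $\mathbf Z$ are Matérn processes with parameters $(\alpha_k,\kappa_k)$, independent of each other and of $\mathbf U$.

None of these objects is known to the forecaster. We set $\bar\alpha=\max_k\alpha_k$. The curves need not be stationary, and the matrix $\mathbf A$ allows concurrent relations such as $Y(t)=\gamma(t)X_1(t)+Z_0(t)$.

The past is measured at $t_j=jT/m_1$ for $1\le j\le m_1$. The future of $Y$ is measured at fixed times $t_1^*,\dots,t_{m_2}^*$ in $(T,T+H]$. Each measurement carries an independent $\mathcal N(0,\sigma^2)$ error, with $\sigma\ge0$. Let $\tilde X_\ell$ be the step function equal to the $j$-th measurement of $X_\ell$ on $(t_{j-1},t_j]$. For $v\in L^2[0,T]$, the *score* $\int_0^T v\tilde X_\ell$ is
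$$\langle v,\tilde X_\ell\rangle=\langle\bar v,X_\ell\rangle+\text{noise},\qquad \bar v=\sum_j\Big(\int_{t_{j-1}}^{t_j}v\Big)\delta_{t_j}.$$
We also allow $m_1=\infty$, which means $\tilde X_\ell=X_\ell$ and $\bar v=v$.

### 2.2 Risk functions

Let $V\subset L^2[0,T]$ be finite-dimensional. For each $j$, we regress the measurement of $Y(t_j^*)$ by least squares on the scores $\langle v,\tilde X_\ell\rangle$, with $v\in V$ and $0\le\ell\le p$. This is FunCast with parameters in $V$, covariates expanded in step functions, and $K=m_2$ basis functions for the future.

The risk is the expected squared error on a new realization, averaged over the $m_2$ future measurements. Let $\mathcal R^*$ be the risk of the oracle
$$Y_j^*=E\big[Y(t_j^*)\mid \mathbf X(t),\,0\le t\le T\big],$$
and let $\mathcal E_n(V)$ be the risk of FunCast minus $\mathcal R^*$. For a random variable $\xi$, let $\rho(\xi)$ be its $L^2$ distance to the linear span of the scores. The *loss of the basis* is
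$$L(V)=\frac1{m_2}\sum_{j=1}^{m_2}\rho(Y_j^*)^2 .$$
The scores span a space of dimension $D=(p+1)\dim\bar V$, where $\bar V=\{\bar v:v\in V\}$. For $D\le n-2$, the classical formula for Gaussian regression (Breiman and Freedman 1983) gives
$$\mathcal E_n(V)=L(V)+\big(\mathcal R^*+L(V)\big)\frac{D}{n-D-1}.\tag{1}$$

### 2.3 Basis construction

On $[0,T]$, define
$$y=\frac{2t}{T}-1,\qquad z=1-y^2=\frac{4t(T-t)}{T^2}.$$
For $q\ge8$, set
$$d=\lfloor q/2\rfloor,\qquad d'=\Big\lfloor \frac{d}{4(\log d)^{1/3}}\Big\rfloor,\qquad N=\frac{d}{(\log d)^{2/3}}.$$
We choose exponents $\lambda_1,\dots,\lambda_d$ in three groups:

- $d'$ equispaced points in $[0,1)$;
- $d-2d'$ points in geometric progression from $1$ to $N$;
- $d'$ equispaced points in $(N,2N]$.

The proposed space is
$$V_q=\operatorname{span}\{z^{\lambda_j},\ y\,z^{\lambda_j}:\ 1\le j\le d\}.$$
It has dimension at most $q$ and depends only on $q$ and $T$.

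## 3 Structure of the optimal forecast

### 3.1 Notation

The Sobolev space $\mathcal H^s(\mathbb R)$ has norm $\|u\|_{(s)}^2=\frac1{2\pi}\int|\hat u|^2(1+\omega^2)^s d\omega$. Let $\mathcal D_\alpha$ be the closed subspace of $\mathcal H^{-\alpha}$ formed by the distributions supported in $[0,T]$. Functions on $[0,T]$ are extended by zero, and $L^2[0,T]$ is dense in $\mathcal D_\alpha$. Positive constants $c$ and $C$ may change from line to line.

We use the entire family of homogeneous distributions $\chi_\mu=t_+^\mu/\Gamma(\mu+1)$, for which $\chi_{-1}=\delta_0$ and $t\chi_\mu=(\mu+1)\chi_{\mu+1}$ (Hörmander 1990, Section 3.2). The distribution $G_a=e^{-\kappa t}\chi_{a-1}$ is supported in $[0,\infty)$ and has Fourier transform $(\kappa+i\omega)^{-a}$. With $\check G_a(t)=G_a(-t)$, it follows that
$$G_a*G_b=G_{a+b},\qquad M=\check G_\alpha*G_\alpha.$$

Let $\zeta_\mu=z^\mu/\Gamma(\mu+1)$, continued analytically in $\mu$. It is symmetric about $T/2$ and equals $(4(T-t)/T^2)^\mu\chi_\mu(t)$ for $t<T$. The Fourier transform of $G_{\mu+1}$ therefore shows that
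$$\mu\mapsto\zeta_\mu\in\mathcal D_\alpha\ \text{ is holomorphic on }\operatorname{Re}\mu>-\alpha-\tfrac12.\tag{2}$$

### 3.2 From the normal equation to power functions

The next result is an analytic version of a boundary behavior familiar for fractional operators (Grubb 2015). Its proof uses Wiener–Hopf factorization.

**Proposition 1** *Let $\beta\in\mathcal D_\alpha$ and let $J\ge\alpha+1$ be an integer.*

*(i) If $M*\beta$ agrees on $(0,T)$ with a function $\phi$ analytic on $[0,T]$, then*
$$\beta=\sum_{j<J}(a_j+a_j'y)\,\zeta_{j-\alpha}+z^{J-\alpha}f\tag{3}$$
*for some numbers $a_j,a_j'$ $(j\ge0)$ and some $f$ analytic on $[0,T]$.*

*(ii) If $\beta=z^{J-\alpha}f$ with $f$ entire, then the restriction of $M*\beta$ to $(0,T)$ extends analytically to $\mathbb R$.*

*Proof* We first note that if $u\in L^2(\mathbb R)$ is analytic on an open interval, then so are $G_a*u$ and $\check G_a*u$ for every real $a$. Since $G_a=(\kappa+\partial)^kG_{a+k}$, we may assume $a\ge1$. Split $\int_{-\infty}^tG_a(t-x)u(x)dx$ at a point $t_0<t$ of the interval. The first part is holomorphic on $\operatorname{Re}t>t_0$. The second is seen to be analytic after the substitution $x=t_0+r(t-t_0)$. Reflection gives the claim for $\check G_a$.

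(i) The function $g=G_\alpha*\beta$ is in $L^2$, vanishes on $(-\infty,0)$, and equals $\check G_{-\alpha}*(M*\beta)$. Replace $M*\beta$ by $\phi$ on a small interval $(-\delta,0)$. This makes it analytic on $(-\delta,T)$, and does not affect its convolution with $\check G_{-\alpha}$ on $(0,\infty)$. Hence the restriction of $g$ to $(0,T)$ extends analytically to $(-\delta,T)$.

It follows that $\beta=G_{-\alpha}*g$ is analytic on $(0,T)$. Write $e^{\kappa t}g(t)=\sum_j c_jt^j$ for small $t>0$. Near $0$, we obtain
$$\beta=\sum_{j\ge0} c_j\,j!\,G_{j+1-\alpha}=\sum_{j<J}b_j\chi_{j-\alpha}+t_+^{J-\alpha}\times(\text{analytic}),$$
because $j!/\Gamma(j+1-\alpha)=O(j^\alpha)$. By reflection, a similar expansion holds at $T$. Since $y$ takes different values at the two ends, subtracting a suitable $(a_j+a_j'y)\zeta_{j-\alpha}$ removes the term of index $j$ at both. Doing so for $j=0,\dots,J-1$ in turn gives (3).

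(ii) For $0<t<T$,
$$g(t)=\frac{t^J}{\Gamma(\alpha)}\int_0^1(1-r)^{\alpha-1}\Big(\frac{4r(T-tr)}{T^2}\Big)^{J-\alpha}e^{-\kappa t(1-r)}f(tr)\,dr.$$
The right-hand side is analytic on $(-\infty,T)$. Use it to redefine $g$ on $(-R,0)$, for any $R>0$. Then $\check G_\alpha*g$ is analytic on $(-R,T)$ and still equals $M*\beta$ on $(0,T)$. Reflection gives the extension to the right. $\square$

Now set $\mathbf X'=\mathbf A^{-1}\mathbf X=\mathbf Z+\mathbf A^{-1}\mathbf U$. For distributions $\beta_k$ supported in $[0,T+H]$, the variance of $\sum_k\langle\beta_k,X_k'\rangle$ is equivalent to $\sum_k\|\beta_k\|_{(-\alpha_k)}^2$, the pairing being defined by continuity. Consequently $\mathcal R^*>0$, and for each $j$,
$$Y_j^*=\sum_{k=0}^p\langle\beta_k,X_k'\rangle\quad\text{with }\beta_k\in\mathcal D_{\alpha_k}.\tag{4}$$
Let $M_k$ be the covariance of $Z_k$. Orthogonality of $Y(t_j^*)-Y_j^*$ to $X_k'(t)$ gives
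$$(M_k*\beta_k)(t)=A_{0k}(t_j^*)\,M_k(t-t_j^*)+(\text{analytic}),\qquad 0\le t\le T.$$
Since $M_k$ is analytic away from $0$ and $t_j^*>T$, each $\beta_k$ has the form (3) with $\alpha=\alpha_k$.

## 4 Theoretical convergence analysis

### 4.1 Convergence rate

**Theorem 1** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $q\ge8$ and $1\le m_1\le\infty$,*
$$L(V_q)\le C\exp\Big\{-\Big(\frac{\pi^2}2-\varepsilon\Big)\frac q{\log q}\Big\}+C\,m_1^{-(1-\varepsilon)/(2\bar\alpha)}.\tag{5}$$
*Consequently, if $a>2/\pi^2$ and $q=\lceil a\log n\log\log n\rceil$, then as $n\to\infty$, uniformly in $m_1$,*
$$\mathcal E_n(V_q)\le(a+o(1))\,(p+1)\,\mathcal R^*\,\frac{\log n\,\log\log n}{n}+C\,m_1^{-(1-\varepsilon)/(2\bar\alpha)}.\tag{6}$$

**Interpretation of the convergence rate.** The rate is nearly parametric, although the optimal parameter (3) is typically not even square-integrable. The constant $C$ and the $o(1)$ term depend on the model. The basis and its size do not, so no hyperparameter has to be tuned.

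**Impact of $m_1$.** The second term of (6) is the price of measuring the past on a noisy grid. It is negligible when $m_1\ge n^{2\bar\alpha+\delta}$ for some $\delta>0$. Section 6 shows that the exponent $1/(2\bar\alpha)$ cannot be improved in general, by any method.

### 4.2 Proof of Theorem 1

We first approximate square-integrable parameters. The singular terms of (3) are then reached by analytic continuation in the exponent. Spaces are complexified where needed. We use the identity
$$\int_0^\infty-\log\tanh(u/2)\,du=2\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}4.\tag{7}$$

**Lemma 1** *With distances taken in $L^2[0,T]$:*

*(a) For a polynomial $P$ and a compact set $\mathcal K\subset\{\operatorname{Re}\mu>-1/2\}$, we have $\operatorname{dist}(Pz^\mu,V_q)\le Ce^{-cd'}$ for all $\mu\in\mathcal K$.*

*(b) For $f$ analytic on $[0,T]$ and $x_0\ge1$, we have $\operatorname{dist}(fz^{x_0},V_q)\le\exp\{-(\pi^2/4-o(1))\,q/\log q\}$.*

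*Proof* We use the Blaschke product argument from the classical proof of Müntz's theorem. Let $u$ be a unit vector orthogonal to $V_q$, let $i\in\{0,1\}$, and let $0<s<1/2$. The function $\mu\mapsto\int \overline{u}\,y^iz^\mu$ is holomorphic and bounded by a constant $C_s$ on $\operatorname{Re}\mu>-s$. It vanishes at every $\lambda_j$. Dividing by the Blaschke product of this half-plane and taking the supremum over $u$, we get
$$\operatorname{dist}(y^iz^\mu,V_q)\le C_sB(\mu),\qquad B(\mu)=\prod_{j=1}^d\Big|\frac{\mu-\lambda_j}{\mu+\lambda_j+2s}\Big|.\tag{8}$$
Every factor of $B$ is at most $1$.

(a) The polynomial $P$ is a finite combination of the functions $y^iz^k$, so it suffices to bound $B$ on a compact subset of $\{\operatorname{Re}\mu>-s\}$, for a suitable $s$. On such a set, each of the $d'$ factors with $\lambda_j\in[0,1)$ is bounded by a constant smaller than $1$.

(b) Separating even and odd parts in $y$, write $f=f_0(z)+yf_1(z)$ with $f_0,f_1$ analytic on $[0,1]$. Truncate their Chebyshev expansions at degree $\lfloor N-x_0\rfloor$. The error is $O(e^{-cN})$. The truncations are uniformly bounded on a fixed complex neighborhood of $[0,1]$, so their coefficients of $z^k$ are $O(R^k)$ for some fixed $R\ge1$. By (8) with $s=1/4$,
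$$\operatorname{dist}(fz^{x_0},V_q)\le Ce^{-cN}+CN\max_{1\le x\le N}R^xB(x).$$

For $1\le x\le N$, the first group of exponents contributes at most $e^{-d'/(5x)}$ to $B(x)$. The third group contributes at most $e^{-d'x/(2N)}$. Since $d'/N\to\infty$, for large $q$ we have
$$R^xe^{-d'x/(2N)}\le e^{-d'x/(4N)}\le1.$$
Let $\Lambda=\sqrt{\log d}$. If $x\le\Lambda$ or $x\ge N/\Lambda$, these bounds give $R^xB(x)\le e^{-d'/(5\Lambda)}$. Both $d'/\Lambda$ and $N$ are of larger order than $q/\log q$, so it remains to treat $\Lambda\le x\le N/\Lambda$.

The geometric group has ratio $e^\eta$ with $\eta\sim2\log q/q$. For $k\eta\le\log\Lambda$, the $k$-th node on either side of $x$ satisfies $|\log(\lambda/x)|\le k\eta$. Its factor is thus at most $\tanh(k\eta/2)$. By (7),
$$\log\big(R^xB(x)\big)\le\frac2\eta\int_\eta^{\log\Lambda}\log\tanh(u/2)\,du=-\Big(\frac{\pi^2}4-o(1)\Big)\frac q{\log q}.\qquad\square$$

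**Lemma 2** *For $f\in L^2[0,T]$ and $0\le\ell\le p$,*
$$\rho(\langle f,X_\ell\rangle)\le C\operatorname{dist}(f,V_q)+Cm_1^{-1/2}\|f\|_{L^2}.$$

*Proof* Let $v$ be the projection of $f$ on $V_q$, so that $\|v\|_{L^2}\le\|f\|_{L^2}$. We compare $\langle f,X_\ell\rangle$ with the score of $v$. The standard deviation of $\langle f-v,X_\ell\rangle$ is at most $C\|f-v\|_{L^2}$. The noise in the score has variance at most $\sigma^2T\|v\|_{L^2}^2/m_1$.

Finally, fix $s\in(1/2,1)$ with $s\le\min_k\alpha_k$. The standard deviation of $\langle v-\bar v,X_\ell\rangle$ is at most $C\|v-\bar v\|_{(-s)}$. Step-function interpolation of $u\in\mathcal H^s$ has $L^2$ error at most $Cm_1^{-s}\|u\|_{(s)}$, by the Sobolev embedding rescaled to each cell. By duality, $\|v-\bar v\|_{(-s)}\le Cm_1^{-s}\|v\|_{L^2}$. $\square$

We return to Theorem 1. Fix $k$ and $i\in\{0,1\}$, write $\alpha=\alpha_k$, and take an integer $J\ge\bar\alpha+1$. We have $X_k'=\mathbf a^\top\mathbf X$ with $\mathbf a$ analytic. Hermite interpolation at $0$ and $T$ gives
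$$y^i\mathbf a=\mathbf P+z^J\mathbf f,$$
with $\mathbf P$ polynomial and $\mathbf f$ analytic. Define the random variables
$$\Xi(\mu)=\langle y^i\zeta_\mu,X_k'\rangle-\frac{\langle z^{\mu+J}\mathbf f,\mathbf X\rangle}{\Gamma(\mu+1)}.$$
By (2), $\Xi$ is holomorphic in mean square on $\operatorname{Re}\mu>-\alpha-1/2$. For $\operatorname{Re}\mu>-1/2$, it equals $\langle z^\mu\mathbf P,\mathbf X\rangle/\Gamma(\mu+1)$. Lemmas 1(a) and 2 therefore give
$$\rho(\Xi(\mu))\le C\big(e^{-cd'}+m_1^{-1/2}\big)\tag{9}$$
on compact subsets of $\{\operatorname{Re}\mu>-1/2\}$.

The quantity $\rho(\Xi(\mu))$ is the norm of an orthogonal projection of $\Xi(\mu)$. Its logarithm is thus subharmonic, and locally bounded above uniformly in $q$ and $m_1$. Consider the rectangle
$$-\alpha-\tfrac12+\delta\le\operatorname{Re}\mu\le-\tfrac12+\delta,\qquad|\operatorname{Im}\mu|\le1/\delta.$$
Bound (9) holds on its right side. Seen from $x\in[-\alpha,-1/2]$, the harmonic measure of that side tends to $(x+\alpha+1/2)/\alpha\ge1/(2\alpha)$ as $\delta\to0$. Fixing $\delta$ small enough, the maximum principle gives
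$$\rho(\Xi(x))\le C\big(e^{-cd'}+m_1^{-1/2}\big)^{(1-\varepsilon)/(2\alpha)}.\tag{10}$$
For fixed $x>-1/2$, (10) follows directly from (9).

By (3) and (4), each oracle forecast is a fixed finite combination of two kinds of variables. Those of the first kind are $\Xi(x)$ with $x\ge-\alpha$, and are bounded by (10). Those of the second kind are $\langle fz^{x_0},X_\ell\rangle$ with $f$ analytic and $x_0\ge1$, and are bounded by Lemmas 1(b) and 2. Squaring, and using that $d'$ is of larger order than $q/\log q$, we obtain (5).

For (6), note that $q/\log q\sim a\log n$. We may decrease $\varepsilon$ so that $a(\pi^2/2-\varepsilon)>1$. The first term of (5) is then $o(1/n)$, and (1) completes the proof. $\square$

## 5 Optimality of the basis

### 5.1 Lower bounds

The constants of Theorem 1 are optimal, even when the smoothness is known to lie in an arbitrarily short interval.

**Theorem 2** *Let $I\subset(1/2,\infty)$ be a compact interval of positive length. In each statement below, the spaces are deterministic and $m_1\le\infty$ may vary along the sequence.*

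*(i) If $\dim\bar W_j\le q_j$ and $q_j\to\infty$, there is a model satisfying Assumption 1, with all $\alpha_k\in I$, for which*
$$\limsup_{j\to\infty}\frac{\log q_j}{q_j}\log L(W_j)\ge-\frac{\pi^2}2.$$

*(ii) If $(p+1)\dim W_n\le n-2$, there is such a model for which*
$$\limsup_{n\to\infty}\frac{n\,\mathcal E_n(W_n)}{(p+1)\,\mathcal R^*\log n\,\log\log n}\ge\frac2{\pi^2}.$$

The proof uses only the models
$$Y=Z+\xi\phi.\tag{11}$$
Here $Z$ is Matérn with $\kappa=1$, $\xi$ is an independent standard Gaussian variable, and $\phi$ is analytic on $[0,T+H]$. The covariates, if any, are independent copies of $Z$. The same models limit every forecasting method.

**Theorem 3** *Let $p=0$, $\alpha>1/2$ and $r_0>T+H$. Let $\mathcal P$ be the class of models (11) in which $\phi$ is holomorphic and bounded by $1$ on the disc $|t|<r_0$. For large $n$, every forecasting method has excess risk at least $c\log n/n$ on some model of $\mathcal P$. Moreover, (5) and (6) hold uniformly on $\mathcal P$.*

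We first compute the optimal forecast in model (11). Let $\beta_j^0\in\mathcal D_\alpha$ be the optimal parameter for $Z(t_j^*)$, and set
$$\Delta_j(\phi)=\phi(t_j^*)-\langle\beta_j^0,\phi\rangle.$$
By the Riesz theorem, there is a unique $\beta_\phi\in\mathcal D_\alpha$ with $M*\beta_\phi=\phi$ on $(0,T)$. The normal equation of model (11) is
$$M*\beta+\langle\beta,\phi\rangle\phi=M(\cdot-t_j^*)+\phi(t_j^*)\phi\quad\text{on }(0,T).$$
Substitution shows that its solution is
$$\beta=\beta_j^0+\frac{\Delta_j(\phi)}{1+\|\beta_\phi\|_{(-\alpha)}^2}\,\beta_\phi.\tag{12}$$
Since $\Delta_1$ is a nonzero distribution with compact support, there is a polynomial $\phi_0$ with $\Delta_1(\phi_0)\ne0$.

### 5.2 Proof of Theorem 2

Suppose that (i) fails. We may assume $q_j\ge2$. Fix an integer $J\ge\max I+1$, and take all distances in $\mathcal H^{-J}$. Call $\beta$ *easy* if
$$\limsup_j\frac{\log q_j}{q_j}\log\operatorname{dist}(\beta,\bar W_j)<-\frac{\pi^2}4.$$
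The easy distributions form a vector space.

**Step 1: Many powers are uniformly easy.** In model (11), the optimal parameter $\beta$ at time $t_1^*$ satisfies $\operatorname{dist}(\beta,\bar W_j)^2\le m_2L(W_j)$. It is therefore easy for every $\alpha\in I$ and every analytic $\phi$. Taking $\phi=0$ shows that $\beta_1^0$ is easy. By (12), $\beta_\phi$ is easy whenever $\Delta_1(\phi)\ne0$. Writing $\phi=(\phi+\phi_0)-\phi_0$ removes this restriction.

By Proposition 1(ii), it follows that
$$\beta_{\alpha,\mathbf c}=\sum_{k\ge J}\frac{c_k+c_k'y}{k!}\,z^{k-\alpha}$$
is easy for every $\alpha\in I$ and every summable sequence $\mathbf c=(c_k,c_k')_k$. The complete metric space $I\times\ell^1$ is thus covered by the closed sets
$$\Big\{(\alpha,\mathbf c):\ \operatorname{dist}(\beta_{\alpha,\mathbf c},\bar W_j)\le r\,e^{-(\pi^2/4+1/r)\,q_j/\log q_j}\ \text{ for all }j\Big\},\qquad r=1,2,\dots$$
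By Baire's theorem, one of them contains the product of an interval $[\alpha'-\delta,\alpha']$, with $0<\delta\le1$, and a ball. Subtracting the center of the ball, we find $\theta>\pi^2/4$ such that
$$\operatorname{dist}(y^iz^{k-\alpha},\bar W_j)\le C\,k!\,e^{-\theta q_j/\log q_j}\tag{13}$$
for all $j$, $k\ge J$, $i\in\{0,1\}$ and $\alpha\in[\alpha'-\delta,\alpha']$.

**Step 2: Some of these powers are well separated.** Let $q=q_j$ be large, and now set $d=\lfloor q/2\rfloor+1$. Let $x_1,\dots,x_d$ be in geometric progression from $\log^3q$ to $q/\log^3q$. The ratio is $e^\eta$ with $\eta\sim2\log q/q$. Define
$$\mu_l=\lfloor x_l\rfloor-\alpha'+\delta\,(x_l-\lfloor x_l\rfloor).$$
Each $\mu_l$ is an exponent covered by (13), with $k\le q/\log^3q$. Hence $\log k!=o(q/\log q)$.

The distance in $L^2(0,1)$ from $x^{\mu_l}$ to the span of the other $x^{\mu_{l'}}$ is (Borwein and Erdélyi 1995, Section 4.2)
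$$\Pi_l=(2\mu_l+1)^{-1/2}\prod_{l'\ne l}\frac{|\mu_l-\mu_{l'}|}{\mu_l+\mu_{l'}+1}.$$
We have $\log(\mu_l+1/2)=\log x_l+O(\log^{-3}q)$. So there is an integer $r=O(q/\log^4q)$ such that every factor with $|l-l'|>r$ is at least $\tanh((|l-l'|-r)\eta/2)$. There are at most $2r$ other factors. Each is at least $q^{-2}$, because $|\mu_l-\mu_{l'}|\ge\delta|x_l-x_{l'}|$. By (7),
$$\Pi_l\ge q^{-4r-1}\prod_{k\ge1}\tanh^2(k\eta/2)\ge q^{-4r-1}e^{-\pi^2/(2\eta)}=e^{-(\pi^2/4+o(1))\,q/\log q}.\tag{14}$$

**Step 3: Dimension count.** Since $2d>q$, some combination
$$F=P_0(z)+yP_1(z),\qquad P_0,P_1\in\operatorname{span}\{z^{\mu_1},\dots,z^{\mu_d}\},$$
is orthogonal to $\bar W_j$ in $\mathcal H^{-J}$ and has largest coefficient of modulus $1$. By (13),
$$\|F\|_{(-J)}=\operatorname{dist}(F,\bar W_j)\le e^{-(\theta-o(1))\,q/\log q}.$$
Fix an integer $\nu>2$ so large that $\theta'=\theta(\nu-2)/(\nu+J)$ exceeds $\pi^2/4$. For large $q$, all the $\mu_l$ lie in $(\nu,q)$, so $\|F\|_{(\nu)}\le Cq^{\nu+1}$. Hölder's inequality on the Fourier side gives
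$$\|F\|_{(2)}\le\|F\|_{(-J)}^{(\nu-2)/(\nu+J)}\,\|F\|_{(\nu)}^{(J+2)/(\nu+J)}\le e^{-(\theta'-o(1))\,q/\log q}.$$

As functions of $y$, $P_0$ is the even part of $F$ and $P_1$ is its odd part divided by $y$. Both are thus bounded on $[0,1]$ by $C\|F\|_{C^1}\le C\|F\|_{(2)}$. But one of them has a coefficient of modulus $1$, so its $L^2(0,1)$ norm is at least $\min_l\Pi_l$. This contradicts (14) and proves (i).

**Step 4: Proof of (ii).** Suppose that (ii) fails. By (1), $\mathcal E_n(W_n)\ge\mathcal R^*D/n$. Applying this to any one model, we find $a\in(0,2/\pi^2)$ such that eventually
$$\dim\bar W_n\le q_n:=\lfloor a\log n\log\log n\rfloor.$$
For every model, we also have $L(W_n)\le\mathcal E_n(W_n)\le n^{-1+o(1)}$. Since $q_n/\log q_n\sim a\log n$, the upper limit in (i) is at most $-1/a<-\pi^2/2$ for every model. This contradicts (i). $\square$

### 5.3 Proof of Theorem 3

We may give the forecaster the entire noise-free past. Scale $\phi_0$ so that $|\phi_0|\le1/2$ on the disc, and equip polynomials with the inner product of the corresponding $\beta_\phi$ in $\mathcal D_\alpha$. Among the polynomials of degree at most $d+m_2$, we can find orthonormal $\phi_1,\dots,\phi_d$ that are orthogonal to $\phi_0$ and annihilated by every $\Delta_j$.

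These polynomials are bounded by $M(0)^{1/2}$ on $[0,T]$, and hence by $Ce^{Cd}$ on the disc, by Bernstein's growth inequality. If $d=\lfloor c\log n\rfloor$ with $c$ small and $n$ large, all the functions
$$\phi^{\mathbf s}=\phi_0+\frac1{2\sqrt n}\sum_{k=1}^ds_k\phi_k,\qquad\mathbf s\in\{-1,1\}^d,$$
therefore define models of $\mathcal P$.

Since $\Delta_j(\phi_k)=0$, the function $\phi_k$ agrees with $M*\beta_{\phi_k}$ on $[0,T]$ and at every $t_j^*$. Its Cameron–Martin norm on the observed set is thus $1$. Conditioning on the variables $\xi$, we see that changing one sign $s_k$ changes the law of the training sample by at most $1/2$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every estimator of $\mathbf s$ makes at least $d/4$ errors in expectation, for some $\mathbf s$.

The coefficient of $\beta_\phi$ in (12), for $j=1$, does not depend on $\mathbf s$ and stays away from zero as $n\to\infty$. Call it $c_n$. The oracle at $t_1^*$ is a function of the past of the form
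$$f_{\mathbf s}=f+\frac{c_n}{2\sqrt n}\sum_ks_k\langle\beta_{\phi_k},Y\rangle,$$
where $f$ does not depend on $\mathbf s$. The functions $\langle\beta_{\phi_k},Y\rangle$ are orthonormal under the law $Q$ of the past of $Z$. Moreover, the law of the past in model (11) has $Q$-density
$$E_\xi\exp\big(\xi\langle\beta_\phi,Y\rangle-\tfrac12\xi^2\|\beta_\phi\|_{(-\alpha)}^2\big)\ge\big(1+\|\beta_\phi\|_{(-\alpha)}^2\big)^{-1/2}\ge c.$$
The excess risk of a forecast $\hat f$ is therefore at least $c\,E\|\hat f-f_{\mathbf s}\|_{L^2(Q)}^2$. Estimate $\mathbf s$ by the signs of the coordinates of $(\hat f-f)/c_n$. Each error costs at least $c/n$, which proves the lower bound.

For uniformity, the proof of Theorem 1 bounds $\rho(\langle\beta_\phi,Z\rangle)^2$, in the model $Y=Z$, by the right-hand side of (5), for each bounded holomorphic $\phi$. Since $\rho(\langle\beta_\phi,Z\rangle)$ is a continuous seminorm in $\phi$, the Banach–Steinhaus theorem makes the constant uniform over $|\phi|\le1$. On $\mathcal P$, the coefficient in (12) is bounded, and the variance of any linear functional is between $1$ and $C$ times its variance under $Y=Z$. Hence (5), and then (6), hold uniformly. $\square$

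## 6 Comparison with competitors

Let $p=0$ and $\alpha=\alpha_0$. By Section 3, $Y_1^*=\langle\beta,Y\rangle$, where the expansion of $\beta$ at $T$ starts with a term $b\,\chi_{-\alpha}(T-t)$. For a Matérn process with integer $\alpha$, the forecast is a combination of $Y(T),\dots,Y^{(\alpha-1)}(T)$, and $b=G_\alpha(t_1^*-T)>0$.

**Proposition 2** *Suppose that $b\ne0$.*

*(i) Let $m_1=\infty$, and let $S_q$ be the $q$-dimensional space of cubic splines with equispaced knots. Then $L(S_q)\ge c/q$, and $\mathcal E_n(S_q)\ge c\,n^{-1/2}$ for all $q\le n-2$.*

*(ii) Let $\sigma>0$. For large finite $m_1$, every forecasting method has excess risk at least $c\,m_1^{-1/(2\alpha)}$, even if the model is known.*

*Proof* Homogeneous distributions of distinct degrees are linearly independent. We can thus choose $u_0\in C_c^\infty(-1,1)$ with $\langle\chi_{-\alpha},u_0\rangle=1$ and $\langle\chi_j,u_0\rangle=0$ for $0\le j\le3$. Let $u(t)=u_0((T-t)/\eta)$. As $\eta\to0$,
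$$\langle\beta,u\rangle\sim b\,\eta^{1-\alpha},\qquad\|u\|_{(\alpha)}^2\le C\eta^{1-2\alpha}.$$

(i) Take $\eta$ equal to the knot spacing. Every $v\in S_q$ satisfies $\langle v,u\rangle=0$. For large $q$, this gives
$$\|\beta-v\|_{(-\alpha)}^2\ge\langle\beta,u\rangle^2/\|u\|_{(\alpha)}^2\ge c\eta.$$
For the remaining values of $q$, $L(S_q)>0$ because $\beta\notin L^2$. Hence $L(S_q)\ge c/q$, and (1) gives $\mathcal E_n(S_q)\ge c/q+\mathcal R^*q/n\ge cn^{-1/2}$.

(ii) When the model is known, the best forecast is linear in the measurements. If its weights are $w_j$, its excess risk is at least
$$c\,\Big\|\beta-\sum_jw_j\delta_{t_j}\Big\|_{(-\alpha)}^2+c\sum_jw_j^2\ \ge\ \frac{c\,\langle\beta,u\rangle^2}{\|u\|_{(\alpha)}^2+\sum_ju(t_j)^2},$$
by the Cauchy–Schwarz inequality. For $\eta=m_1^{-1/(2\alpha)}$, the denominator is $O(\eta^{1-2\alpha})$, so the ratio is at least $c\eta$. $\square$

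Table 1 summarizes the results for a fully observed past.

| Method | Loss of the basis | Excess risk |
|---|---|---|
| Equispaced cubic splines ($b\neq0$) | at least $c/q$ | at least $c/\sqrt n$ |
| Best guarantee of a fixed basis | $e^{-(\pi^2/2+o(1))q/\log q}$ | $\frac2{\pi^2}(p+1)\mathcal R^*\frac{\log n\log\log n}n$ |
| Any method, worst case on $\mathcal P$ | not applicable | at least $c\log n/n$ |

**Table 1** Asymptotic comparison for $m_1=\infty$.

**Discussions**

- The factor $\log\log n$ is the price of fixing the basis without knowing the smoothness. If the $\alpha_k$ are known, take $d$ exponents in $[0,1)$ together with the exponents $j-\alpha_k$ for $J\le j<J+d$. Lemma 1(a) and Chebyshev truncation then have geometric errors. For $m_1=\infty$, the proof of Theorem 1 gives $L\le Ce^{-cd}$, and hence an excess risk $O(\log n/n)$ for a suitable $d$.
- The results are asymptotic, and the $o(1)$ terms decay slowly. We make no claim about the sample size at which $V_q$ overtakes splines.
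- Only the span $V_q$ matters. Its generators are badly conditioned, so an implementation should orthonormalize them beforehand in extended precision.

## 7 Conclusion

We determined how well a basis chosen in advance can forecast Gaussian curves with an analytic component and Matérn fluctuations of unknown smoothness. Powers of $t(T-t)$ with nearly geometric exponents, together with their odd counterparts, attain the optimal exponent $\pi^2q/(2\log q)$. With this basis and a sufficiently well-measured past, the least squares estimator of FunCast is within a factor $\log\log n$ of the minimax rate on $\mathcal P$, and no fixed basis removes that factor.

Several questions remain open. One is to treat sums of several Matérn components in a single curve, which Assumption 1 does not cover in general. Another is to find the best basis when the benchmark is the optimal forecast from the noisy grid itself. A numerical study at moderate sample sizes would also be useful.

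## References

Beckermann, B., Townsend, A.: On the singular values of matrices with displacement structure. SIAM Journal on Matrix Analysis and Applications **38**(4), 1227–1248 (2017)

Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)

Breiman, L., Freedman, D.: How many variables should be entered in a regression equation? Journal of the American Statistical Association **78**, 131–136 (1983)

Dym, H., McKean, H.P.: Application of de Branges spaces of integral functions to the prediction of stationary Gaussian processes. Illinois Journal of Mathematics **14**(2), 299–343 (1970)

Goldberg, Y., Ritov, Y., Mandelbaum, A.: Predicting the continuation of a function with applications to call center data. Journal of Statistical Planning and Inference **147**, 53–65 (2014)

Grubb, G.: Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators. Advances in Mathematics **268**, 478–528 (2015)

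Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990)

Kneip, A., Liebl, D.: On the optimal reconstruction of partially observed functional data. Annals of Statistics **48**(3), 1692–1717 (2020)

Kraus, D.: Components and completion of partially observed functional data. Journal of the Royal Statistical Society, Series B **77**(4), 777–801 (2015)

Nakatsukasa, Y., Trefethen, L.N.: Reciprocal-log approximation and planar PDE solvers. SIAM Journal on Numerical Analysis **59**(6), 2801–2822 (2021)

Newman, D.J.: Rational approximation to |x|. Michigan Mathematical Journal **11**, 11–14 (1964)

Ofner, M., Hörmann, S.: Covariate-informed reconstruction of partially observed functional data via factor models. arXiv:2305.13152 (2023)

Ramsay, J.O., Silverman, B.W.: Functional Data Analysis. Springer, New York (2005)

Sezgin, S., Jacques, J., Mokrani, K., Allio, S.: FunCast: a forecasting model for functional data using covariates. Manuscript

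Sugihara, M.: Near optimality of the sinc approximation. Mathematics of Computation **72**, 767–786 (2003)

Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

Yan, S., Yao, F.: Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468 (2026)

Zhao, M., Serkh, K.: On the approximation of singular functions by series of non-integer powers. arXiv:2308.10439 (2023)
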